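# THE COLUMN-CIRCULAR SUBSETS-SELECTION PROBLEM: A SHORT PROOF OF POLYNOMIAL SOLVABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boctor and Renaud proved that the column-circular subsets-selection problem is polynomially solvable provided that, in an optimal solution, some two consecutive elements lie together in no selected subset. We give a short, self-contained proof that does not need this condition. A substitution turns the problem into set covering. The usual rule of branching on the first uncovered element then solves it, because the uncovered elements always form an interval. With $m$ elements, $n$ subsets, and costs and penalties of any sign, this takes $O(m^2n)$ operations. The same rule gives the known bounds $O(mn)$ and $O(mn+m^2)$ for column-circular set partitioning and set packing.

**Key words:** Circular ones, Complexity, Dynamic programming, Set-covering, Set-packing, Set-partitioning.

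## 1- Introduction

Let $M=\{1,\dots,m\}$. An *interval* is a subset of $M$ of the form $[s,t]=\{i : s\le i\le t\}$; it is empty when $s>t$. A subset of $M$ is *circular* if its complement is an interval while the subset itself is not. A circular subset therefore contains both $1$ and $m$.

Let $A$ be the $m\times n$ incidence matrix of subsets $M_1,\dots,M_n$ of $M$, where $m,n\ge1$. We call $A$ *column-interval* if every $M_j$ is an interval, and *column-circular* if every $M_j$ is either an interval or circular. The second class thus includes the first.

Selecting $M_j$ costs $c_j$, leaving element $i$ uncovered costs $u_i$, and each covering of $i$ beyond the first costs $v_i$. The subsets-selection problem is

$$\min\{cx+uy+vz \;\mid\; x,y \text{ binary},\ z\ge0,\ Ax+y-z=\mathbf 1\}. \tag{1}$$

When $A$ is column-circular, we call it the CCSSP. It has five standard special cases.

| Problem | Restriction of (1) |
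|---|---|
| Set covering with over-cover penalties | $y=0$ |
| Set covering | $y=0,\ v=0$ |
| Set packing with under-cover penalties | $z=0$ |
| Set packing | $z=0,\ u=0$ |
| Set partitioning | $y=z=0$ |

The main theorem of Boctor and Renaud$^1$ (their Proposition 2, with the bound of their Corollary 7.1) solves the CCSSP in $O(m^3+m^2n)$ operations under the following condition, in which $m$ and $1$ count as consecutive:

> **(C)** There are an optimal solution and two consecutive elements such that no subset selected by that solution contains both.

They deduce that the column-circular packing and partitioning problems are always polynomial. For the two covering problems and the CCSSP itself, their result remains conditional.

In this paper we solve every instance of the CCSSP in $O(m^2n)$ operations, whether or not (C) holds. The whole proof is in Section 3. Sections 4 and 5 recover the bounds of Boctor and Renaud for the special cases.

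The entries of $c$, $u$ and $v$ may have any sign, and are rational whenever we speak of polynomial time. We take every $M_j$ to be non-empty, since an empty subset can be set aside and selected exactly when its cost is negative. Like Boctor and Renaud, we work with rows that are already suitably ordered. If such an order exists but is not supplied, the circular-ones test of Booth and Lueker$^2$, based on a reduction of Tucker$^3$, finds one in $O(mn)$ time.

## 2- Some applications and earlier work

The problem arises in vehicle routing when customers are numbered around a depot and every candidate route serves a run of neighbouring customers. Foster and Ryan$^4$ and Ryan et al.$^5$ select such routes by set partitioning. Darby-Dowman and Mitra$^6$ use under-cover and over-cover penalties in crew scheduling.

Boctor and Renaud$^1$ cut the circle of elements at each of its $m$ positions and delete the subsets that cross the cut. Each remaining problem is polynomial by total unimodularity and linear programming. They obtain explicit running times from network constructions and several recursive algorithms. Condition (C) ensures that an optimal solution survives one of the deletions.

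Without penalties, minimum-weight covering by circular arcs is known to be polynomial. Atallah et al.$^7$ give a fast algorithm, and Hochbaum and Levin$^8$ treat cyclic scheduling with uniform demands. The argument closest to ours is the standard one for circle covering, written out by Liu and Wang$^9$ (their Section 4). It guesses an optimal arc through a fixed point, shows that the arcs containing the guessed one may be discarded, and transfers the remaining instance to a line. It then applies the interval-covering recursion described by Pedersen and Wang$^{10}$. Here the guess and the recursion are a single formula. We discard no subset and need no property of optimal circle covers.

Our two tools are classical. The substitution in Proposition 1 is the one used to convert set partitioning into set covering (Lemke et al.$^{11}$; see also Balas and Padberg$^{12}$). Branching on the first uncovered element is a standard enumeration rule (see, for example, Garfinkel and Nemhauser$^{13}$). A related closure property of circular intervals is used by Boros$^{14}$ in binary polynomial optimization. Our contribution is the observation that these two tools alone settle (1), without (C). We claim no speed record, since Proposition 1 can also be combined with specialized algorithms such as that of Atallah et al.

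## 3- Problem Classification

We first remove the penalties, for an arbitrary binary matrix $A$. For each $i\in M$, add the singleton $M_{n+i}=\{i\}$ with cost $c_{n+i}=u_i$. A binary pair $(x,y)$ is then just a set $J\subseteq\{1,\dots,n+m\}$ of selected indices. We say that $J$ *covers* $B$ if $B\subseteq\bigcup_{j\in J}M_j$. For $j=1,\dots,n+m$, put

$$w_j=c_j+\sum_{i\in M_j}v_i,\qquad p_j=\max\{w_j,0\},$$

and let $K=\{j : w_j<0\}$. We write $w(J)$ and $p(J)$ for the sums over $J$.

**Proposition 1:** If $J^*$ minimizes $p(J)$ among the covers of $M$, then $J^*\cup K$ is an optimal selection for (1).

**Proof:** For a selection $J$, the equations of (1) force
$$z_i=|\{j\in J: i\in M_j\}|-1 .$$
Hence $J$ is feasible exactly when it covers $M$, and its cost is $w(J)-\sum_i v_i$. The set $J^*\cup K$ is a cover, and every cover $J$ satisfies
$$w(J)\ \ge\ p(J)+w(K)\ \ge\ p(J^*)+w(K)\ =\ w(J^*\cup K). \qquad\square$$

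**Proposition 2 (main result):** Every instance of the CCSSP can be solved in $O(m^2n)$ operations, and in polynomial time for rational data.

**Proof:** For $B\subseteq M$, let $F(B)$ be the minimum of $p(J)$ over the covers $J$ of $B$. Then $F(\emptyset)=0$, and if $s$ is the least element of $B$,

$$F(B)=\min_{j\,:\,s\in M_j}\{\,p_j+F(B\setminus M_j)\,\}. \tag{2}$$

Indeed, a cheapest cover of $B$ contains some $j$ with $s\in M_j$, and its other members cover $B\setminus M_j$. Conversely, adding $j$ to a cover of $B\setminus M_j$ gives a cover of $B$, at an extra cost of at most $p_j$.

Now let $B=[s,t]$ be a non-empty interval and let $s\in M_j$. Since $M_j$ or its complement is an interval,

$$B\setminus M_j=\begin{cases}[b+1,\,t] & \text{if } M_j=[a,b],\\[2pt] [s,t]\cap[a,b] & \text{if } M_j \text{ is circular and } M\setminus M_j=[a,b].\end{cases} \tag{3}$$

In both cases this is an interval, and it is shorter than $B$ because it omits $s$.

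We may therefore evaluate (2) on the $m(m+1)/2$ non-empty intervals alone, in order of increasing length. The weights $p_j$ and the end points $a,b$ are computed beforehand in $O(mn)$ operations. Each minimum has at most $n+1$ terms, and by (3) each term takes a constant number of operations. The total is $O(m^2n)$. Following the minimizing indices from $[1,m]$ down to $\emptyset$ gives a cheapest cover $J^*$, and Proposition 1 gives an optimal solution of (1).

Every value computed is a sum of at most $m(m+1)$ input numbers, so for rational data it has polynomial length. $\square$

## 4- Solution Techniques

We now treat the five special cases. Some of them can be infeasible, so a minimum over an empty set is read as $+\infty$. A value of $+\infty$ at $M$ reports infeasibility.

### 4.1- The set-covering problem

**Proposition 3:** The column-circular set-covering problem, with or without over-cover penalties, can be solved in $O(m^2n)$ operations.

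**Proof:** Imposing $y=0$ amounts to omitting the added singletons. The proofs of Propositions 1 and 2 then apply unchanged. $\square$

The following example shows that (C) is a real restriction, even with non-negative data. Take $m=6$ and the subsets $\{1,2,3\}$, $\{3,4,5\}$ and $\{5,6,1\}$, each of cost 1. Let $v=0$ and $u_i=U>1$ for all $i$. Selecting all three subsets costs 3. A solution that omits $k\ge1$ of them leaves $k$ of the elements $2,4,6$ uncovered, and so costs at least $3-k+kU\ge U+2$.

Any two consecutive elements lie together in one of the three subsets. Thus every cut deletes a subset, and the best value obtainable by cutting and deleting is at least $U+2$. If $y=0$ is imposed, every cut leaves an infeasible problem. Recursion (2) finds the optimum 3 through $[1,6]\to[4,6]\to[6,6]\to\emptyset$.

### 4.2- The set-partitioning and set-packing problems

**Proposition 4:** The column-circular set-partitioning problem can be solved in $O(mn)$ operations. The column-circular set-packing problem, with or without under-cover penalties, can be solved in $O(mn+m^2)$ operations.

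**Proof:** When $z=0$, a selection is feasible exactly when its subsets partition $M$. The available subsets are $M_1,\dots,M_r$, where $r=n$ for partitioning and $r=n+m$ for packing. Let $G(B)$ be the least cost $\sum c_j$ of a partition of $B$ into available subsets, so that $G(\emptyset)=0$. A partition of a non-empty interval $B=[s,t]$ consists of one subset containing $s$ and a partition of the rest. Hence

$$G(B)=\min_{j\le r\,:\,s\in M_j\subseteq B}\{\,c_j+G(B\setminus M_j)\,\}. \tag{4}$$

By (3), only shorter intervals occur on the right.

If $B\ne M$, then $B$ contains no circular subset, so (4) involves only intervals $M_j$ that start at $s$. Group these subsets by their first elements. When the group of $s$ is empty, $G(B)=+\infty$ and need not be stored. Each subset is then examined for at most $m$ values of $t$, and once for $B=M$. This takes $O(mr)$ operations, and the minimizing indices give an optimal partition. $\square$

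## 5- The Number of Sub-problems to be Solved

The sub-problems in (2) and (4) are intervals, and often only a few of them are needed. Let $T$ consist of $m$ and the right end points of the complements of the circular subsets. If there are $q$ circular subsets, then $|T|\le\min\{m,q+1\}$.

**Proposition 5:** For a column-circular matrix, it suffices to evaluate (2) or (4) on the at most $m|T|$ non-empty intervals whose right end point lies in $T$.

**Proof:** The interval $M$ is of this kind. By (3), a non-empty set $[s,t]\setminus M_j$ with $s\in M_j$ ends either at $t$ or at the right end point of the complement of a circular subset. $\square$

**Corollary 5.1:** The CCSSP and its two covering cases can be solved in $O(mn|T|)$ operations. If the subsets are given by their end points, its packing and partitioning cases can be solved in $O((m+n)|T|)$ operations.

**Proof:** Repeat the counts of Propositions 2 and 4 with $t$ restricted to $T$. $\square$

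For a column-interval matrix we have $T=\{m\}$, and these bounds become $O(mn)$ and $O(m+n)$. Suppose also that the rows are distinct, as Boctor and Renaud assume. Then any two successive rows are separated by an end of some interval, so $m\le2n+1$ and the second bound is $O(n)$. Their bounds for the column-interval problems therefore follow as well.
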